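# Single-Sink Rent-or-Buy Is NP-Hard to Approximate within 1.295

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *single-sink rent-or-buy* problem we are given a graph with edge lengths, a root $v$, a set of clients $\mathcal D$ and a number $M\ge 1$. We seek a tree $T$ containing $v$ that minimizes $M\,c(T)+\sum_{j\in\mathcal D}c(j,T)$. This is rooted connected facility location with a free facility at every vertex. Swamy and Kumar gave a $(3+\rho_{ST})$-approximation algorithm, where $\rho_{ST}$ is the approximation ratio available for Steiner tree.

We prove that the problem is NP-hard to approximate within $1.295$, even with unit demands. The best earlier bound that we know of is $1.278$, due to Grandoni and Rothvoß. A recent preprint of Li, Zeng, Zhang and Zhang achieves $\rho_{ST}\le 1.288$. Given that result, rent-or-buy is strictly harder to approximate than Steiner tree unless P = NP. Under the Unique Games Conjecture our bound rises to $1.31$.

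**Keywords :** Hardness of approximation, Rent-or-buy, Connected facility location, Steiner trees, Label cover.

## 1 Introduction

A two-layer network consists of an expensive core and cheap access links. Its designer must decide where the core should reach and how to connect it. The second decision is a Steiner tree problem. We ask whether the first decision makes approximation any harder, in the simplest model that contains both.

**The Rent-or-Buy Problem.** The input is a graph $G=(V,E)$ with edge lengths $c_e$, a root $v$, a set of clients $\mathcal D\subseteq V$ and a parameter $M\ge1$. All clients in our construction have unit demand. A solution buys a tree $T$ containing $v$, and each client rents a shortest path to $T$. Write $c(T)$ for the length of $T$ and $c(j,T)$ for the distance from $j$ to the nearest vertex of $T$. Then
$$cost(T)=M\,c(T)+\sum_{j\in\mathcal D}c(j,T).$$
We denote the minimum by $OPT$. The case $M=1$ is equivalent to the Steiner tree problem.

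**Applications and Previous Work.** The problem arises in building multicast trees under uncertainty [14] and in provisioning virtual private networks [11]. Swamy and Kumar [20] gave a primal-dual algorithm with ratio $3+\rho_{ST}$, which was $4.55$ at the time. Gupta, Kumar and Roughgarden [12] obtained $2+\rho_{ST}$ by random sampling. Eisenbrand et al. [7] reached $2.92$, which becomes $2.80$ with the Steiner tree algorithm of Byrka et al. [4].

Rent-or-buy inherits the $96/95$ hardness of Steiner tree [5]. Grandoni and Rothvoß [9] improved this to $1.278$, the root of $\gamma=1+e^{-\gamma}$. They adapted the set cover reduction that Guha and Khuller [10] gave for facility location. For facility location that reduction is now known to be optimal (see [13]), so one might expect it to be optimal here too.

Recently Li, Zeng, Zhang and Zhang [17] gave a $1.288$-approximation algorithm for Steiner tree. This lies just above the bound of [9]. It therefore remained possible that the two problems have the same approximability.

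**Our Results.** We show that approximating rent-or-buy within $1.295$ is NP-hard (Theorem 3.6). Hence, unless P = NP, the Guha–Khuller reduction does not give the threshold for this problem. Together with [17], the theorem also separates rent-or-buy from Steiner tree under the same assumption (Corollary 3.7). In particular, the additive term in the guarantee $3+\rho_{ST}$ cannot be removed by any polynomial-time algorithm. Assuming the Unique Games Conjecture, we obtain hardness $1.31$ (Theorem 4.3).

We do not claim that either constant is tight. We also do not improve the bound of $1.463$ that general connected facility location inherits from [10].

**Our Techniques.** In the natural reduction from set cover, each set is a vertex at distance 1 from the root. Each element is a client at distance 1 from its sets. A covered client pays 1 and an uncovered client pays 2. Moving the root away does not by itself raise this penalty. The tree may contain a client, and every client sharing a set with that one again pays only 2.

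We replace each set by a *long path* and spread its clients along the path. A client in the tree now serves another client at distance 2 plus their offset along a common path. The typical offset falls only in inverse proportion to the number of clients bought, so bringing the penalty close to 2 is expensive. To keep this expense large, we use Feige's covering construction with just six provers. This weakens the covering gap, but we gain more than we lose.

**Previous Work on Covering Hardness.** We claim no novelty for our two covering constructions. The first is Feige's [8], written in terms of label cover as in [6]. The second combines the pairwise independent tests of Austrin and Mossel [3] with the decoding argument of Khot et al. [16]. Anand and Lee [1] used covering instances of these kinds for $k$-median, where clients may likewise serve as centers. The new ingredients here are the paths and their analysis in Section 3.

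## 2 Covering Systems

We write $y^+=\max(y,0)$. A *covering system with $k$ slots*, where $k\geq 2$, consists of a set $\mathcal B$ of *bundles*, a set $\Sigma$ of *labels* and a multiset $\mathcal E$ of *elements*. An element is a sequence of $k$ slots $(b_1,\Sigma_1),\dots,(b_k,\Sigma_k)$ with $b_i\in\mathcal B$ and $\Sigma_i\subseteq\Sigma$. A pair $(b,\sigma)$ *covers* the element if $b=b_i$ and $\sigma\in\Sigma_i$ for some $i$.

The system is **$(p,\delta)$-complete** if some set of at most $p|\mathcal B|$ pairs covers at least a $1-\delta$ fraction of the elements.

A *list* is either a subset of $\Sigma$ or a special symbol $\top$. Given constants $\alpha,\kappa\ge0$, a subset $\Lambda$ has *score* $(\alpha-\kappa|\Lambda|)^+$, and $\top$ has score 0. A *strategy* assigns to each bundle a probability distribution on lists. The score of the strategy is the expected score of a list drawn for a uniformly random bundle.

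To test a strategy, pick a uniformly random element. Independently for each slot $i$, draw a list $\Lambda_i$ from the distribution of $b_i$. The element is *missed* if, for every $i$, we have $\Lambda_i\neq\top$ and $\Lambda_i\cap\Sigma_i=\emptyset$.

The system is **$(\alpha,\kappa,\delta)$-sound** if every strategy of score $\phi$ misses with probability at least $\phi^k-\delta$.

We obtain such systems from *label cover*. An instance is a bipartite graph with sides $U$ and $W$, regular on each side, with a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge $uw$. A labeling chooses $\sigma_w\in\Sigma$ for each $w\in W$ and $\gamma_u\in\Gamma$ for each $u\in U$. It satisfies $uw$ if $\pi_{uw}(\sigma_w)=\gamma_u$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

**Theorem 2.1 ([2, 19]; see [8] for regularity)** *For every $\zeta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish label cover instances of value 1 from instances of value at most $\zeta$.*

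**Lemma 2.2** *Let $k=6$. For every $\delta>0$, it is NP-hard to distinguish $(1,0)$-complete systems from $(\frac{35}{36},\frac5{36},\delta)$-sound systems.*

**Proof :** Apply Theorem 2.1 with $\zeta=\delta/540$, and let $\mathcal B=W$. Create an element for each $u\in U$, each sequence $w_1,\dots,w_6$ of neighbors of $u$ (repetitions allowed), and each function $x:\Gamma\to\{1,\dots,6\}$. Its $i$th slot is
$$\bigl(w_i,\ \{\sigma: x(\pi_{uw_i}(\sigma))=i\}\bigr).$$
The system has polynomial size.

Suppose that a labeling satisfies all edges. Then the pairs $(w,\sigma_w)$ cover every element, through its slot $i=x(\gamma_u)$.

Now suppose that the value is at most $\zeta$, and fix a strategy. Say that two distinct slots $i,i'$ *collide* if their lists are sets of size at most 6 and $\pi_{uw_i}(\Lambda_i)$ intersects $\pi_{uw_{i'}}(\Lambda_{i'})$.

To bound the probability of a collision, consider the following random labeling. Each $w$ draws a list and takes a uniformly random member. Each $u$ independently picks a random neighbor $w'$, draws a fresh list for it, and takes the image under $\pi_{uw'}$ of a random member. If a list is empty or $\top$, an arbitrary label is used. For a random edge $uw$, the vertices $u,w,w'$ and the two lists are distributed as $u,w_i,w_{i'},\Lambda_i,\Lambda_{i'}$. Given a collision, the edge is satisfied with probability at least $1/36$. So two given slots collide with probability at most $36\zeta$. Some two slots collide with probability at most $15\cdot36\zeta=\delta$.

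Condition on $u$, the $w_i$ and the lists. Suppose that no slots collide and that every list has positive score, so that every list is a set of size at most 6. The element is missed exactly when, for each $i$, the function $x$ avoids the value $i$ on $\pi_{uw_i}(\Lambda_i)$. These six sets are disjoint, so this happens with probability at least $\prod_i(5/6)^{|\Lambda_i|}$.

For every integer $s\geq0$ we have $(5/6)^s\ge(35-5s)/36$, because the left side is convex and equality holds at $s=1,2$. Scores lie in $[0,1]$. Hence the overall miss probability is at least $\mathbb E\prod_i score(\Lambda_i)-\delta$.

Given $u$, the six scores are independent with a common mean $\phi_u$. By regularity, $\mathbb E_u\phi_u$ is the score $\phi$ of the strategy. Jensen's inequality gives $\mathbb E\prod_i score(\Lambda_i)=\mathbb E_u\phi_u^6\ge\phi^6$. ■

## 3 A Reduction to Rent-or-Buy

### 3.1 Overview of the reduction

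Each pair $(b,\sigma)$ becomes a long path, and each element becomes many clients. If the system is complete, we buy the paths of a cover and almost every client pays 1.

If the system is sound, we must allow for trees that buy fragments of paths and link them through clients. We summarize such a tree by three numbers: the length of its fragments, the number of fragments, and the number of clients it contains. For each $h\in[0,2)$ the tree defines a strategy, and soundness gives a lower bound on the fraction of clients farther than $1+h$ from the tree. Integrating over $h$ bounds the rental cost.

### 3.2 Details of the reduction

We are given a covering system with $k$ slots. Fix a rational constant $\lambda>0$ and a large integer constant $\ell$. Let $Z=\{1/\ell,2/\ell,\dots,\ell\}$ be the set of $\ell^2$ *positions*. A *site* is a pair $(b,t)\in\mathcal B\times Z$. The graph consists of the root $v$ and the following parts.

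**Lines.** For each $(b,\sigma)\in\mathcal B\times\Sigma$ there is a path, called a *line*, on the vertices $(b,\sigma,t)$, $t\in Z$. Consecutive vertices are joined by edges of length $1/\ell$. The first vertex $(b,\sigma,1/\ell)$ is joined to $v$ by an edge of length 2.

**Clients.** For each element $(b_1,\Sigma_1),\dots,(b_k,\Sigma_k)$ and each $(t_1,\dots,t_k)\in Z^k$ there is a client. It has an edge of length 1 to $(b_i,\sigma,t_i)$ for every $i$ and every $\sigma\in\Sigma_i$. It also has an edge of length 3 to $v$. We call $(b_1,t_1),\dots,(b_k,t_k)$ the sites of the client.

Set
$$N=\ell\,|\mathcal B|,\qquad M=\lambda|\mathcal D|/N .$$
Repeating every element equally often affects neither completeness nor soundness. We may thus assume that $\lambda|\mathcal E|/|\mathcal B|$ is a positive integer. Then $M$ is an integer and $M\ge\ell^{2k-1}$. The instance has polynomial size.

#### Analysis

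Constants hidden in $O(\cdot)$ do not depend on $\ell$, on $\delta$ or on the system.

**Lemma 3.1** *If the system is $(p,\delta)$-complete, then $OPT/|\mathcal D|\le1+\lambda p+O(\delta+1/\ell)$.*

**Proof :** Buy the lines of the covering pairs together with their root edges. The total length is at most $p|\mathcal B|(\ell+2)$, which costs at most $\lambda p(1+2/\ell)|\mathcal D|$. Clients of covered elements pay 1, and the others pay at most 3. ■

For the lower bound, fix a tree $T$ containing $v$ with $cost(T)\le2|\mathcal D|$. A client that belongs to $T$ is a *hub*. Deleting $v$ and the hubs from $T$ leaves components that we call *pieces*. Each piece is a subpath of a line, possibly a single vertex.

Define $A,P,H$ so that the pieces have total length $AN$, there are $PN$ pieces, and there are $HN$ hubs. *Mark* all sites of all hubs, and also the first site $(b,1/\ell)$ of every bundle. There are at most $(kH+1/\ell)N$ marked sites.

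**Lemma 3.2** *We have $c(T)\ge(A+P+H)N$. Every piece contains a vertex $(b,\sigma,t)$ such that $(b,t)$ is marked.*

**Proof :** Root $T$ at $v$. Consider the parent edges of the hubs and of the topmost vertices of the pieces. These edges are distinct, none lies on a line, and each has length at least 1. This proves the inequality. The parent of the topmost vertex of a piece is either $v$ or a hub. In both cases that vertex is at a marked site. ■

Since $M\,c(T)\le2|\mathcal D|$, it follows that $A+P+H\le2/\lambda$. It also follows that at most a $2/M=O(1/\ell)$ fraction of the clients are hubs.

For $h\in[0,2)$, give each site $(b,t)$ a list $\Lambda_h(b,t)$ as follows.

1. If there is a marked site $(b,t')$ with $|t-t'|\le h-1$, the list is $\top$. This requires $h\ge1$.
2. Otherwise, the list consists of the labels $\sigma$ such that $(b,\sigma,t')\in T$ for some $t'$ with $|t-t'|\le h$.

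Let $\mathcal S_h$ be the strategy in which bundle $b$ picks $t\in Z$ uniformly and outputs $\Lambda_h(b,t)$. Let $\phi(h)$ be its score and $m(h)$ its miss probability.

**Lemma 3.3** *For every $h\in[0,2)$, the fraction of clients $j$ with $c(j,T)>1+h$ is at least $m(h)-O(1/\ell)$.*

**Proof :** A uniformly random client is a uniformly random element with $k$ independent uniform positions. So $m(h)$ is exactly the fraction of clients whose element is missed by the lists $\Lambda_h(b_i,t_i)$ at their sites. It suffices to show that a client $j$ that is not a hub and has $c(j,T)\le1+h$ is not missed.

A shortest path from $j$ to $T$ has length less than 3. Its first edge therefore goes to a vertex $(b_i,\sigma,t_i)$ with $\sigma\in\Sigma_i$. It then follows that line to some position $t'$, possibly $t_i$ itself.

If the path ends there, then $|t_i-t'|\le h$. In this case $\Lambda_h(b_i,t_i)$ is $\top$ or contains $\sigma$.

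Otherwise the path leaves the line. A root edge would bring its length to at least 3, so it moves to a client $j'$. Any further edge would also bring its length to at least 3, so it ends at $j'$. Thus $j'$ is a hub, the site $(b_i,t')$ is marked, and $2+|t_i-t'|\le1+h$. Hence $\Lambda_h(b_i,t_i)=\top$. ■

**Lemma 3.4** *For every $h\in[0,2)$,*
$$\phi(h)\ \ge\ \alpha-\kappa A-2\kappa\min(h,1)\,P-2\alpha k\,(h-1)^+H-O(1/\ell).$$

**Proof :** Pick a uniformly random site. Let $\theta$ be the probability that its list is $\top$. Let $L$ be the expected size of its list, where $\top$ counts as size 0. Then $\phi(h)\ge\alpha(1-\theta)-\kappa L$.

There are $N\ell$ sites, and an interval of length $y$ contains at most $y\ell+1$ positions. So an interval of length $y$ in one bundle accounts for at most a $(y+1/\ell)/N$ fraction of all sites.

Suppose that $h<1$. Then $\theta=0$. A piece that occupies positions $t_1$ through $t_2$ contributes its label only to sites in $[t_1-h,t_2+h]$. Summing over the pieces gives $L\le A+(2h+1/\ell)P$.

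Suppose instead that $h=1+r$ with $0\le r<1$. Each marked site produces $\top$ on an interval of length $2r$, so
$$\theta\le(kH+1/\ell)(2r+1/\ell).$$
By Lemma 3.2, a piece occupying positions $t_1$ through $t_2$ contains a marked position $t_0$. All sites of its bundle within $r$ of $t_0$ have list $\top$. The piece therefore contributes its label only on
$$[t_1-h,\ t_0-r)\ \cup\ (t_0+r,\ t_2+h].$$
These two intervals have total length $t_2-t_1+2$. Summing over the pieces gives $L\le A+(2+2/\ell)P$.

In both cases the lemma follows, since $P,H\le2/\lambda$. ■

We now combine the bounds for different $h$. For a continuous function $g:[0,2]\to[0,1]$, define
$$J_0=\int_0^2g^{k-1}\,dh,\qquad J_1=\int_0^2\min(h,1)\,g^{k-1}\,dh,$$
$$J_2=\int_0^2(h-1)^+g^{k-1}\,dh,\qquad J_3=\int_0^2g^k\,dh,$$
and let $K=\alpha kJ_0-(k-1)J_3$.

**Lemma 3.5** *Suppose that the system is $(\alpha,\kappa,\delta)$-sound, that $K\le1$, and that*
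$$\lambda\ \ge\ \max\bigl(\kappa kJ_0,\ \ 2\kappa kJ_1,\ \ 2\alpha k^2J_2\bigr).\tag{1}$$
*Then $OPT/|\mathcal D|\ge1+K-O(\delta+1/\ell)$.*

**Proof :** Since $K\le1$, we need only consider a tree $T$ with $cost(T)\le2|\mathcal D|$. Every client other than a hub is at distance at least 1 from $T$. Lemma 3.3 and soundness give
$$\frac1{|\mathcal D|}\sum_jc(j,T)\ \ge\ 1+\int_0^2m(h)\,dh-O(1/\ell)\ \ge\ 1+\int_0^2\phi(h)^k\,dh-O(\delta+1/\ell).$$
By convexity, $\phi^k\ge kg^{k-1}\phi-(k-1)g^k$. Substitute Lemma 3.4 on the right and integrate:
$$\int_0^2\phi(h)^k\,dh\ \ge\ K-\kappa kJ_0\,A-2\kappa kJ_1\,P-2\alpha k^2J_2\,H-O(1/\ell).$$
By (1), this is at least $K-\lambda(A+P+H)-O(1/\ell)$. By Lemma 3.2, $M\,c(T)/|\mathcal D|\ge\lambda(A+P+H)$. Adding the buying and rental costs proves the lemma. ■

### 3.3 Choosing the constants

Given $a>b>0$ and $s>0$, let $g$ decrease linearly from $g(0)=a$ to $g(1)=b$, and let $g(1+r)=(b-sr)^+$ for $r\in[0,1]$. The integrals then have closed forms. Put
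$$G_n(y,z)=\int_0^1\bigl((y-zr)^+\bigr)^n\,dr=\frac{y^{n+1}-\bigl((y-z)^+\bigr)^{n+1}}{(n+1)z}.$$
With an extra factor $r$ in the integrand, the integral equals
$$R_n(y,z)=\frac{y\,G_n(y,z)-G_{n+1}(y,z)}{z}.$$
Therefore
$$\begin{aligned}
J_0&=G_{k-1}(a,a-b)+G_{k-1}(b,s), & J_2&=R_{k-1}(b,s),\\
J_1&=R_{k-1}(a,a-b)+G_{k-1}(b,s), & J_3&=G_k(a,a-b)+G_k(b,s).
\end{aligned}$$
Table 3.1 evaluates these rational numbers for the two choices that we need. The second row is used in Section 4.

| $k$ | $a$ | $b$ | $s$ | $J_0$ | $J_1$ | $J_2$ | $J_3$ |
|---|---|---|---|---|---|---|---|
| 6 | 0.851 | 0.75 | 0.853 | 0.3678461 | 0.1839475 | 0.0043680 | 0.2907324 |
| 21 | 0.96 | 0.92 | 0.205 | 0.3386037 | 0.1684681 | 0.0079913 | 0.3166826 |

Table 3.1: The parameters are exact, and each integral is given to within $10^{-7}$.

**Theorem 3.6** *It is NP-hard to approximate single-sink rent-or-buy within a factor of $1.295$, even with unit demands and integer $M$.*

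**Proof :** Apply the reduction to the systems of Lemma 2.2, so that $k=6$, $p=1$, $\alpha=35/36$ and $\kappa=5/36$. Take $\lambda=0.30658$ and the first row of Table 3.1. The three terms in (1) are
$$\tfrac56J_0<0.30654,\qquad\tfrac53J_1<0.30658,\qquad70J_2<0.30577,$$
so (1) holds. Also, $K=\frac{35}6J_0-5J_3$ lies between $0.6921$ and $0.6922$.

By Lemma 3.1, a complete system gives $OPT/|\mathcal D|\le1.30658+O(1/\ell)$. By Lemma 3.5, a sound system gives $OPT/|\mathcal D|\ge1.6921-O(\delta+1/\ell)$. Since $1.295\cdot1.30658<1.69203$, we can fix $\delta$ and $\ell$ so that the ratio of these bounds exceeds $1.295$. ■

Theorem 1.1 of [17] states that Steiner tree has a deterministic polynomial-time $1.288$-approximation algorithm. Combining it with Theorem 3.6 gives the following.

**Corollary 3.7** *Unless P = NP, the infimum of the polynomial-time approximation ratios for single-sink rent-or-buy exceeds the corresponding infimum for Steiner tree by at least $0.007$.*

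## 4 A Stronger Bound from Unique Games

In the systems of Lemma 2.2, a hub touches many lines of each of its bundles, which makes hubs very effective. We now use systems with only one line per bundle.

A *unique game* is a label cover instance in which both sides use the same alphabet $\Gamma$ and every $\pi_{uw}$ is a bijection. We use the Unique Games Conjecture [15] in its standard regular form: for every $\zeta>0$ there is an alphabet for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.

Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^\Gamma\to[0,1]$, let $\mathrm{Inf}^{\le d}_\gamma(f)$ be the degree-$d$ influence of coordinate $\gamma$. It is a convex function of $f$, it is at most 1, and its sum over $\gamma$ is at most $d$. We need the following special case of a theorem of Mossel.

**Theorem 4.1 ([18]; see also [3])** *Let $\mu$ be a pairwise independent distribution on $\Omega^k$ with uniform marginals and full support. For every $\epsilon>0$ there are $\tau>0$ and $d$ such that the following holds for every finite $\Gamma$. Draw $y^1,\dots,y^k\in\Omega^\Gamma$ by sampling $(y^1_\gamma,\dots,y^k_\gamma)$ from $\mu$ independently for each $\gamma$. If $f:\Omega^\Gamma\to[0,1]$ has $\mathrm{Inf}_\gamma^{\le d}(f)<\tau$ for all $\gamma$, then $\mathbb E\prod_if(y^i)\ge(\mathbb Ef)^k-\epsilon$.*

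**Lemma 4.2** *Let $k=21$, and assume the Unique Games Conjecture. For every rational $\delta\in(0,1)$, it is NP-hard to distinguish $(\frac1{20},\delta)$-complete systems from $(1,1,\delta)$-sound systems.*

**Proof :** Let $\Omega=\{0,\dots,19\}$. Define a random vector in $\Omega^{21}$ as follows. With probability $1/400$ all entries are 0. Otherwise one uniformly chosen entry is 0, and the others are independent and uniform among the nonzero values.

Each entry is 0 with probability $1/400+19/400=1/20$, and two given entries are both 0 with probability $1/400$. It follows that the entries are uniform and pairwise independent. Let $\mu$ use this vector with probability $1-\delta/2$ and a uniformly random vector otherwise. Take $\tau,d$ from Theorem 4.1 with $\epsilon=\delta/2$. Choose $\zeta$ so that $21\zeta\le\delta/2$ and $4d\zeta/\tau^2\le\delta/2$.

Given a unique game, let $\mathcal B=W\times\Omega^\Gamma$. There is a single label, and it belongs to every slot. To generate an element, pick $u\in U$ uniformly, pick independent random neighbors $w_1,\dots,w_{21}$, and draw $y^1,\dots,y^{21}$ as in Theorem 4.1. The $i$th slot has bundle $(w_i,\,y^i\circ\pi_{uw_i})$. All probabilities are rational with a common denominator of polynomial magnitude, so a multiset of polynomial size represents this distribution.

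Suppose that a labeling satisfies a $1-\zeta$ fraction of the edges. Choose the bundles $(w,y)$ with $y_{\sigma_w}=0$. They form a $1/20$ fraction of $\mathcal B$. An element is covered if its 21 edges are satisfied and $y^i_{\gamma_u}=0$ for some $i$. This has probability at least $1-21\zeta-\delta/2\ge1-\delta$.

Suppose now that the value is at most $\zeta$, and fix a strategy. Let $f_w(y)$ be the probability that bundle $(w,y)$ outputs the empty list. This is also the bundle's expected score. Let $f_u(y)$ be the average of $f_w(y\circ\pi_{uw})$ over the neighbors $w$ of $u$. The strategy has score $\phi=\mathbb E_u\mathbb Ef_u$ and miss probability $\mathbb E_u\mathbb E\prod_if_u(y^i)$.

Call $u$ *bad* if $\mathrm{Inf}^{\le d}_{\gamma}(f_u)\ge\tau$ for some $\gamma$, and label a bad $u$ with such a $\gamma$. By convexity, at least a $\tau/2$ fraction of its neighbors $w$ satisfy $\mathrm{Inf}^{\le d}_{\pi_{uw}^{-1}(\gamma)}(f_w)\ge\tau/2$. Each $w$ has at most $2d/\tau$ coordinates of degree-$d$ influence at least $\tau/2$. Label $w$ with a random one of them, if there is any, and assign all remaining labels arbitrarily.

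In expectation, this satisfies at least a $\tau^2/(4d)$ fraction of the edges at each bad vertex. So at most a $4d\zeta/\tau^2\le\delta/2$ fraction of $U$ is bad. By Theorem 4.1 and Jensen's inequality, the miss probability is at least $\mathbb E_u(\mathbb Ef_u)^{21}-\delta\ge\phi^{21}-\delta$. ■

**Theorem 4.3** *Assuming the Unique Games Conjecture, it is NP-hard to approximate single-sink rent-or-buy within a factor of $1.31$, even with unit demands and integer $M$.*

**Proof :** Apply the reduction to the systems of Lemma 4.2, so that $k=21$, $p=1/20$ and $\alpha=\kappa=1$. Take $\lambda=7.12$ and the second row of Table 3.1. The terms in (1) are
$$21J_0<7.111,\qquad42J_1<7.076,\qquad882J_2<7.049,$$
and $K=21J_0-20J_3$ lies between $0.777$ and $0.778$.

Up to $O(\delta+1/\ell)$, Lemmas 3.1 and 3.5 bound $OPT/|\mathcal D|$ above by $1.356$ in the complete case and below by $1.777$ in the sound case. Finally, $1.31\cdot1.356<1.7764$. ■

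## 5 Extensions

Both bounds carry over to two other formulations discussed in [20].

**No Prescribed Root.** Consider connected facility location with a free facility at every vertex, where the tree need not contain $v$. Add a client of demand $M$ at $v$. Any solution can then be extended to $v$ at no extra cost, by buying the path that this client rents. So the instance is equivalent to the rooted one.

**Virtual Private Networks.** In the asymmetric VPN tree problem of [11], let $v$ be the only sender, with bound $M$. Let each client be a receiver with bound 1. A tree edge with $t$ clients below it needs capacity $\min(t,M)$. Buying the edges with $t\ge M$ gives a rent-or-buy solution of no greater cost. Conversely, a bought tree together with a shortest-path forest from the clients is a VPN tree of no greater cost.

Table 5.1 summarizes the bounds.

| Problem | Result | Ratio | Source |
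|---|---|---|---|
| Rent-or-buy | earlier hardness | 1.278 | [9] |
| Steiner tree | algorithm | 1.288 | [17] |
| Rent-or-buy | NP-hardness | 1.295 | Theorem 3.6 |
| Rent-or-buy | hardness under the Unique Games Conjecture | 1.31 | Theorem 4.3 |

Table 5.1: Rent-or-buy compared with Steiner tree.
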